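\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Double Robustness from a Single Chord}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimating function is doubly robust (DR) when it stays unbiased as long as one of its two nuisance arguments is correct. Ying (2024) proved that, under variation independence, influence curves (ICs) are DR whenever the contour sets of the parameterization are convex. Both proofs given there compute the tangent spaces of a convex model, carry an orthogonality relation from one law to another, and integrate along a path.

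This note asks two questions: (1) How much of that argument does the theorem need? (2) What regularity does it rest on? We show that all three steps can be removed. The definition of an IC, used once at the misspecified law in the direction of the true one, gives the bias exactly. This is the classical calculation of Bickel and van der Laan for convex models. We then show that the square integrability of likelihood ratios, which the original framework takes for granted, cannot simply be dropped. In its absence, a continuity condition is necessary and sufficient.
\end{abstract}

\section{Introduction}

Doubly robust (DR) estimating functions are standard tools in missing data and causal inference, because they tolerate the failure of either of two nuisance models \citep{robins2001,vdlrobins2003,bang2005}. They are usually found by deriving an influence curve (IC) and checking its bias by hand. The main theorem of \citet[Theorem 1]{ying2024} explains why the check tends to succeed: for a variation independent parameterization, it is enough that the laws sharing the target parameter and one nuisance function form a convex set.

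Ying gives two proofs, one through semiparametric tangent spaces and one through the information geometry of \citet{amari1997}. Each first establishes orthogonality at every point of a path and then integrates. This leads us to ask:
\begin{enumerate}
\item Can the theorem be proved from the definition of an IC at a single law?
\item What regularity does the theorem rest on, and what remains true without it?
\end{enumerate}

The closest earlier work concerns convex models. \citet{bickel1982} used mixture paths to relate orthogonality to unbiasedness at a wrong nuisance value. For a linear parameter on a convex model, \citet{vdl1995} used such paths to express a difference of parameter values as the mean of an IC. \citet[Section 1.6]{vdlrobins2003} applied the same calculation to the robustness and double robustness of estimating functions. A different route, through moments that are affine in the nuisance function, is taken by \citet{chernozhukov2022}. More recently, \citet{chen2026} related Neyman orthogonality to pathwise differentiability, and \citet{loutchko2026} studied orthogonality away from the truth in finite-dimensional models.

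We answer the first question with a proof of Ying's theorem that has one displayed equation and uses no lemma. It is simpler than both of Ying's proofs, which are the only proofs of this theorem that we know. Its one step is the classical mixture calculation just described, and we claim neither to have invented nor to have shortened that calculation. The simplification is that this step alone proves the whole theorem. We answer the second question with a counterexample and with a version of the theorem that places no condition on likelihood ratios.

Section \ref{sec:prep} fixes the framework. Sections \ref{sec:first} and \ref{sec:second} take up the two questions in turn, Section \ref{sec:geom} interprets the proof geometrically, and Section \ref{sec:dis} concludes. All proofs are in the Appendix. The proof of the main theorem depends only on Section \ref{sec:prep}.

\section{Background and Problem Setup}\label{sec:prep}

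We use the framework of \citet{ying2024}. A model $\cM$ is a set of densities for an observation $X$ with respect to a measure $\mu$. We write $\E_p$ for expectation under $p$, and $L_0^2(p)$ for the functions with mean zero and finite variance under $p$. The target is $\theta:\cM\to\Theta\subset\bbR^k$, and the nuisance functions are $\gamma_j:\cM\to\Gamma_j$ for $j=1,2$. Statements about vectors are read componentwise.

For an $\bbR^k$-valued function $\phi(X;\theta,\gamma_1,\gamma_2)$, put $\phi_p=\phi(X;\theta(p),\gamma_1(p),\gamma_2(p))$. It is an \emph{adaptive estimating function} if, for each $p$, we have $\phi_p\in L_0^2(p)$ and $\theta(p)$ is an isolated zero of $\theta'\mapsto\E_p[\phi(X;\theta',\gamma_1(p),\gamma_2(p))]$.

\begin{Def}[Double robustness]\label{def:dr}
An adaptive estimating function $\phi$ is DR if, for all $p\in\cM$, $g_1\in\Gamma_1$ and $g_2\in\Gamma_2$,
\[
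\E_p[\phi(X;\theta(p),g_1,\gamma_2(p))]=\E_p[\phi(X;\theta(p),\gamma_1(p),g_2)]=0.
\]
\end{Def}

\begin{Def}[Contour sets and variation independence]
The contour sets through $p$ are
\[
\cM_{\theta,\gamma_j}(p)=\{q\in\cM:\theta(q)=\theta(p),\ \gamma_j(q)=\gamma_j(p)\},\qquad j=1,2.
\]
The parameterization is variation independent if $(\theta,\gamma_1,\gamma_2)$ maps $\cM$ onto $\Theta\times\Gamma_1\times\Gamma_2$.
\end{Def}

\subsection{Submodels, chords and influence curves}

A parametric submodel at $q$ is a smooth curve $\{q_t\}\subset\cM$ with $q_0=q$. Its score is $s=\frac{d}{dt}\big|_{t=0}\log q_t$, and scores are assumed to lie in $L_0^2(q)$.

\begin{Def}[Influence curve]\label{def:ic}
An IC at $q$ is an $\bbR^k$-valued function $f\in L_0^2(q)$ such that
\[
\frac{d}{dt}\Big|_{t=0}\theta(q_t)=\E_q[fs]
\]
for every parametric submodel $\{q_t\}$ at $q$, where $s$ is its score.
\end{Def}

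The \emph{chord} from $q$ to $p$ is the curve $q_t=(1-t)q+tp$, $0\le t\le1$. Its logarithmic derivative at $t=0$ is $p/q-1$. We keep Ying's convention about such curves:
\begin{itemize}
\item[(C)] A chord lying in a contour set is a parametric submodel. In particular, its score $p/q-1$ belongs to $L_0^2(q)$.
\end{itemize}
This adds nothing to Ying's hypotheses. It is the opening step in the proof of Lemma 2 of that paper, on which both of the original proofs depend. We give it a name because Section \ref{sec:second} examines what happens without it.

\subsection{Problem formulation}

Under variation independence, each misspecified function in Definition \ref{def:dr} equals $\phi_q$ for some $q$ in a contour set through $p$. Conversely, each such $\phi_q$ is one of those functions. So $\phi$ is DR exactly when
\begin{equation}\label{eq:pair}
\E_p[\phi_q]=0\quad\text{whenever $p$ and $q$ lie in a common contour set.}
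\end{equation}
Question one asks for a direct derivation of \eqref{eq:pair} from Definition \ref{def:ic}. Question two asks whether \eqref{eq:pair} survives the removal of (C).

\section{Answering Question One: One Chord is Enough}\label{sec:first}

\begin{theorem}[\citealp{ying2024}, Theorem 1]\label{thm:main}
In the framework of Section \ref{sec:prep}, let the parameterization be variation independent with convex contour sets. If $\phi$ is an adaptive estimating function and $\phi_q$ is an IC at every $q\in\cM$, then $\phi$ is DR.
\end{theorem}

The idea is to differentiate at the wrong law $q$, along the chord that leads to the true law $p$. By Definition \ref{def:ic}, the derivative of $\theta$ along this chord equals the bias $\E_p[\phi_q]$. By convexity, $\theta$ is constant along the chord, so the bias is zero.

It is worth listing what this saves. Ying's first proof describes the whole tangent space of a convex model (Lemma 2 there) and uses the orthogonality of ICs to the nuisance tangent space. It then transfers that orthogonality to the other laws in the contour set, differentiates $t\mapsto\E_{q_t}[\phi_q]$ at every $t$, and solves the resulting differential equation. The relation $\E_p[\phi_p(q/p-1)]=0$ appears early in that proof as an intermediate step. With $p$ and $q$ exchanged it is already \eqref{eq:pair}, and it follows from Definition \ref{def:ic} without the lemma. Ying's second proof uses the same lemma, the implication from convexity to m-flatness (Lemma 1), a general sufficiency theorem (Theorem 3), and the duality of two parallel transports (Corollaries 2 and 3). Our proof uses no tangent space, no transport and no differential equation.

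The proof also gives $\E_p[f]=0$ for every IC $f$ at $q$, whether or not $f$ depends on $q$ only through $(\theta,\gamma_1,\gamma_2)$. Hence Theorem \ref{thm:main}, and likewise Theorem \ref{thm:cont} below, remains true when each $\phi_q$ is an IC multiplied by a nonrandom matrix that may depend on $q$.

\section{Answering Question Two: Examining the Endpoint of the Chord}\label{sec:second}

One could read the definition of a submodel differently, and discard any curve whose score is not square integrable. Some chords would then be unavailable. In this section only, we drop (C).

\subsection{A counterexample}

\begin{prp}\label{prp:counter}
Take the parametric submodels at $q$ to be all curves in $\cM$ that start at $q$ and whose logarithmic derivative at $t=0$ exists pointwise and lies in $L_0^2(q)$. There is a model of strictly positive densities, with a variation independent parameterization and convex contour sets, that admits a bounded adaptive estimating function which is an IC at every law and is not DR.
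\end{prp}

So every proof of Theorem \ref{thm:main} must use (C) or some substitute for it.

\subsection{A necessary and sufficient condition}

The failure can occur only at the endpoint of a chord. Once $q$ has moved any positive distance towards $p$, the likelihood ratio is bounded, since $p/q_t\le1/t$. To our knowledge, this device of moving first and passing to the limit afterwards is also due to \citet{vdl1996}.

\begin{theorem}\label{thm:cont}
Keep the hypotheses of Theorem \ref{thm:main}, but require (C) only for chords from $q$ to $p$ such that $p\le Kq$ for some constant $K$. Then, for any $p$ and $q$ in a common contour set, the chord from $q$ to $p$ satisfies
\[
\E_p[\phi_{q_t}]=0,\qquad 0<t\le1.
\]
Consequently, $\phi$ is DR if and only if, for every such pair, $\phi_q$ is $p$-integrable and
\begin{equation}\label{eq:cont}
\lim_{t\downarrow0}\E_p[\phi_{q_t}]=\E_p[\phi_q].
\end{equation}
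\end{theorem}

Condition \eqref{eq:cont} can hold in familiar models where (C) fails.

\begin{example}[Partially linear model with binary treatment]
Let $X=(Y,A,L)\in\bbR\times\{0,1\}\times\bbR$. Let $\cM$ consist of the positive densities with $\E_p[Y^2]<\infty$ and $\E_p[Y\mid A,L]=\theta A+\gamma_2(L)$ for some bounded $\gamma_2$. Put $\gamma_1(L)=\E_p[A\mid L]$, and take the usual estimating function
\[
\phi=\{A-\gamma_1(L)\}\{Y-\theta A-\gamma_2(L)\}.
\]
For $p$ and $q$ in a common contour set, let $w_t(L)=tp(L)/q_t(L)$ be formed from the marginal densities of $L$. By Bayes' rule, $q_t$ stays in that contour set, and its free nuisance function is $(1-w_t)\gamma_j(q)+w_t\gamma_j(p)$. Therefore $\phi_{q_t}=(1-w_t)\phi_q+w_t\phi_p$. Since $0\le w_t\le1$ and $w_t\to0$ pointwise, \eqref{eq:cont} follows by dominated convergence. On the other hand, suppose $p$ and $q$ differ only in that $L\sim N(0,4)$ under $p$ and $L\sim N(0,1)$ under $q$. Then $\E_q[(p/q)^2]=\infty$, so (C) fails.
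\end{example}

\section{Geometric understanding of the short proof}\label{sec:geom}

The m-parallel transport from $q$ to $r$ multiplies a vector by $q/r$ \citep{amari1997}. The score of a chord at time $t<1$ is $(p-q)/q_t$, which is the transport of its initial score. Accordingly, $t\mapsto\E_{q_t}[\phi_q]$ is affine and has the same slope everywhere. This is why nothing is gained by checking orthogonality at later points of the chord.

Standard Hilbert space duality shows that the initial score carries all the relevant information. Let $T_q$ be the closed linear span of the scores at $q$.

\begin{prp}\label{prp:dual}
Let $f$ be an IC at $q$, and let $p$ be a density with $s=p/q-1\in L_0^2(q)$. Every IC at $q$ has mean zero under $p$ if and only if $s\in T_q$ and $\E_q[fs]=0$.
\end{prp}

In words, all ICs at $q$ are unbiased at $p$ exactly when $p/q-1$ is a tangent vector along which $\theta$ has derivative zero. The role of convexity is to supply one curve with this tangent vector.

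\section{Discussion and future directions}\label{sec:dis}

Each hypothesis of Ying's theorem is used once for each nuisance function. Variation independence turns a wrong nuisance value into a law. Convexity joins that law to the truth without changing $\theta$. The definition of an IC identifies the resulting zero derivative with the bias.

Our simplification concerns the convexity theorem, and leaves Ying's characterization for nonconvex contour sets as it stands. There, Proposition \ref{prp:dual} suggests looking for models in which the chord leaves the contour set while its initial direction remains tangent to it.

\appendix
\section{Proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

Fix $p\in\cM$ and $g_1\in\Gamma_1$. By variation independence, some $q\in\cM$ has parameter values $(\theta(p),g_1,\gamma_2(p))$. Both $p$ and $q$ lie in the convex set $\cM_{\theta,\gamma_2}(p)$, so $\theta$ is constant along the chord $q_t=(1-t)q+tp$. By (C), this chord is a submodel with score $s=p/q-1$. Definition \ref{def:ic} at $q$ gives
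\begin{equation}\label{eq:key}
0=\frac{d}{dt}\Big|_{t=0}\theta(q_t)=\E_q[\phi_q\,s]=\E_p[\phi_q]-\E_q[\phi_q]=\E_p[\phi(X;\theta(p),g_1,\gamma_2(p))].
\end{equation}
For the third equality, note that $\E_q[s]=0$ says $p$ puts no mass on $\{q=0\}$, and that the integrals converge by the Cauchy--Schwarz inequality. The last equality uses $\E_q[\phi_q]=0$ and the choice of $q$. Exchanging the indices $1$ and $2$ completes the proof. \qed

\subsection*{Proof of Proposition \ref{prp:counter}}

On $\{1,2,\dots\}$, define the probability mass functions $a(z)=3\cdot4^{-z}$ and $b(z)=2^{-z}$. They satisfy $\sum_z b(z)^2/a(z)=\infty$. Let $X=(Y,Z,W)$ have independent components
\[
Y\sim\text{Bernoulli}(\theta),\qquad Z\sim(1-\gamma_1)a+\gamma_1b,\qquad W\sim\text{Bernoulli}(\gamma_2),
\]
where $(\theta,\gamma_1,\gamma_2)$ ranges over $(0,1)\times[0,1]\times(0,1)$. Since $\Pr(Z=1)=(3-\gamma_1)/4$, all three parameters are identified, and they are variation independent by construction. The density is positive and is affine in each $\gamma_j$ separately, so the contour sets are convex. Put
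\[
\phi(X;\theta,\gamma_1,\gamma_2)=Y-\theta+\ind\{\gamma_1=0\}\big(\ind\{Z=1\}-\tfrac34\big).
\]
This is bounded, and $\E_p[\phi(X;\theta',\gamma_1(p),\gamma_2(p))]=\theta(p)-\theta'$. So it is an adaptive estimating function.

Consider any submodel at a law $q$ with parameters $(\theta,\gamma_1,\gamma_2)$. The parameters of $q_t$ are smooth functions of the four positive numbers $q_t(y,1,w)$, $y,w\in\{0,1\}$. They therefore have derivatives $\dot\theta,\dot\gamma_1,\dot\gamma_2$ at $t=0$, and the score is
\[
s=\dot\theta\,\frac{Y-\theta}{\theta(1-\theta)}
+\dot\gamma_1\,\frac{b(Z)-a(Z)}{(1-\gamma_1)a(Z)+\gamma_1b(Z)}
+\dot\gamma_2\,\frac{W-\gamma_2}{\gamma_2(1-\gamma_2)}.
\]
By independence, $\E_q[(Y-\theta)s]=\dot\theta$. If $\gamma_1=0$, then $s\in L_0^2(q)$ forces $\dot\gamma_1=0$, because $b/a$ is not square integrable under $a$. In that case $s$ is independent of $Z$, and so it is orthogonal to the centered variable $\ind\{Z=1\}-3/4$. Thus $\E_q[\phi_qs]=\dot\theta$ in all cases, and $\phi_q$ is an IC at every $q$.

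However, if $\gamma_1(p)=1$, then $\E_p[\phi(X;\theta(p),0,\gamma_2(p))]=\frac12-\frac34\ne0$. \qed

\subsection*{Proof of Theorem \ref{thm:cont}}

Fix $0<t\le1$ and put $r=q_t$. By convexity, the chord from $r$ to $p$ lies in the contour set. It is a submodel because $p\le r/t$. The first three equalities of \eqref{eq:key}, with $r$ in place of $q$, give $\E_p[\phi_r]=\E_r[\phi_r]=0$. The left side of \eqref{eq:cont} is therefore zero. So \eqref{eq:cont} holds for all pairs exactly when \eqref{eq:pair} holds, that is, exactly when $\phi$ is DR. \qed

\subsection*{Proof of Proposition \ref{prp:dual}}

As in \eqref{eq:key}, $\E_p[h]=\E_q[hs]$ for every $h\in L_0^2(q)$. By Definition \ref{def:ic}, the ICs at $q$ are the functions $f+u$ in which each component of $u$ lies in $T_q^\perp$, the orthogonal complement of $T_q$ in $L_0^2(q)$. These all have mean zero under $p$ if and only if $\E_q[fs]=0$ and $s\perp T_q^\perp$. Since $T_q$ is a closed subspace, the last condition means $s\in T_q$. \qed

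\end{document}
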